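# SMOOTHING FUNCTIONS THAT PRESERVE STRONG REGULARITY: A CHARACTERIZATION OF SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual proof of global linear convergence for a non-interior point algorithm needs a uniform bound on the inverses of the Newton matrices. For the nonnegative orthant and the Chen-Harker-Kanzow-Smale (CHKS) function, Qi and Sun obtained this bound from the strong regularity of the solution. In this paper we find all the cones for which this can be done. We consider complementarity problems, not necessarily monotone, over a pointed closed convex cone $K\subset\Re^n$ with nonempty interior, and smoothing functions that depend on $K$ but not on the problem. We prove that some smoothing function gives the bound near every strongly regular solution if and only if $K$ is a symmetric cone. If such a function is positively homogeneous, then on each irreducible factor of dimension greater than one it has the zero set of the CHKS function, up to a shift and a rescaling of the parameter. We also show that strong regularity implies the nonsingularity of Clarke's generalized Jacobian for all problems over $K$ only if $K$ is an orthant.

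*Key words and phrases.* Complementarity problem, non-interior point, smoothing function, strong regularity, symmetric cone.

## 1. Introduction

Let $K\subset\Re^n$ be a proper cone, i.e., a pointed closed convex cone with nonempty interior, and let $K^*$ be its dual. Given a continuously differentiable $f:\Re^n\to\Re^n$, we consider the complementarity problem

$$y=f(x),\qquad (x,y)\in\Gamma:=\{(x,y)\in K\times K^*:\ x^Ty=0\}.\tag{1}$$

If $\Pi$ is the Euclidean projector onto $K$, then (1) can be written as

$$H(x,y):=\begin{bmatrix}x-\Pi(x-y)\\ y-f(x)\end{bmatrix}=0.\tag{2}$$

By a *smoothing function* for $K$ we mean any continuous $\Phi:\Re_+\times\Re^{2n}\to\Re^n$ such that $\Phi(0,\cdot)$ has zero set $\Gamma$ and $\Phi(\mu,\cdot)$ is continuously differentiable for each $\mu>0$. A non-interior point algorithm applies Newton's method to

$$F_\mu(x,y):=\begin{bmatrix}\Phi(\mu,x,y)\\ y-f(x)\end{bmatrix}$$

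while driving $\mu$ to zero.

A solution $(x^*,y^*)$ is *strongly regular* [20] if, for all small $q$, the problem $y=f(x^*)+f'(x^*)(x-x^*)+q$, $(x,y)\in\Gamma$ has a unique solution near $(x^*,y^*)$, and this solution is Lipschitz continuous in $q$. We are interested in the following property of a solution.

**Condition (N).** *There are $c_0,\varepsilon>0$ such that $F_\mu'(x,y)$ is nonsingular and $\|F_\mu'(x,y)^{-1}\|\le c_0$ whenever $0<\mu<\varepsilon$ and $\|(x,y)-(x^*,y^*)\|<\varepsilon$.*

We call $\Phi$ *regular* if (N) holds for every $f$ at every strongly regular solution.

These notions are unaffected by a change of coordinates $(x,y)\mapsto(Tx,T^{-T}y)$. A cone is *irreducible* if it is not the direct sum of two nonzero cones, and *symmetric* if it is linearly isomorphic to a homogeneous self-dual cone. We can always choose *standard coordinates*, in which $K=K_1\times\cdots\times K_m$ with irreducible $K_i$, and each symmetric $K_i$ is the cone of squares of a simple Euclidean Jordan algebra with $x^Ty=\operatorname{tr}(x\circ y)$; see [7]. For a symmetric $K$ with Jordan identity $\mathbf 1$, the CHKS function is

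$$\Phi(\mu,x,y)=x+y-\big((x-y)^2+4\mu^2\mathbf 1\big)^{1/2}.\tag{3}$$

Its zero set for $\mu>0$ is

$$\Gamma_\mu:=\{(x,\mu^2x^{-1}):\ x\in\operatorname{int}K\}.$$

For $K=\Re^n_+$, Qi and Sun [18] proved that a modification of the Hotta-Yoshise algorithm [11] converges globally and linearly on a class of $P_0$ problems, provided that the inverse Newton matrices stay bounded (their Assumption 3). Their Proposition 2 makes this assumption checkable: its proof shows that (3) is regular. Smoothing functions have since been constructed for second-order cones [8], semidefinite cones [2], general convex cones [3] and general convex sets [19]. In these settings the nonsingularity of the Newton matrices is usually derived from monotonicity, from a $P$-type property as in [4], or from a hypothesis on Clarke's generalized Jacobian. Strong regularity for semidefinite and second-order cone problems was characterized in [17]. At local minimizers of nonlinear semidefinite programs it is equivalent to the nonsingularity of Clarke's Jacobian [22]. More recently, polynomial complexity was obtained for a smoothing Newton method in symmetric cone programming [6]. To our knowledge, it has not been determined which cones have a regular smoothing function, or how much freedom there is in choosing one.

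We answer both questions.

- A regular smoothing function exists if and only if $K$ is symmetric (Theorem 2). For any other proper cone, such as the exponential cone or a polyhedral cone that is not simplicial, there are finitely many strongly regular linear problems such that every smoothing function violates (N) on one of them.
- If a regular smoothing function is positively homogeneous in $(\mu,x,y)$, then on each irreducible factor of dimension greater than one its zero set is a translate of some $\Gamma_{\kappa\mu}$ (Theorem 3). Homogeneity is the property for which the smoothing parameter was squared in [18, Remark 1].

The sufficiency of symmetry is the easy part. The necessity and the uniqueness come from a classification of the sets that are asymptotic to $\Gamma$ and can replace it without destroying the unique solvability of any linear problem that is strongly regular at the origin (Theorem 1).

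The closest result that we know in optimization concerns interior point methods: the self-scaled cones of Nesterov and Todd [14] are the symmetric cones [9], and their barriers are classified in [10]. There the symmetry is built into the axioms for a barrier, whereas we assume neither a barrier nor an algebraic identity. Our proof shows that a regular smoothing produces an order-reversing bijection. It then uses a theorem of Walsh [24, 25] on such bijections and a theorem of Noll and Schäffer [15] on order isomorphisms.

Section 2 constructs the linear problems on which a smoothing function is tested. The classification is proved in Section 3. Section 4 treats the existence of regular smoothing functions, and Section 5 their uniqueness and two consequences.

## 2. Strongly regular linear problems

Vectors in the $x$-space are ordered by $K$ and vectors in the $y$-space by $K^*$. We write $\le$ for both orders, $\ll$ when the difference is an interior point of the cone, and $[a,b]=\{x:a\le x\le b\}$. Order intervals are compact, so monotone order-bounded families converge.

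For a mapping $p:\Re^n\to\Re^n$ and a matrix $M$, let

$$\Sigma(p):=\{(p(z),p(z)-z):z\in\Re^n\},\qquad N_M^p(z):=(M-I)p(z)+z.$$

Thus $z=x-y$ and $N_M^p(z)=Mx-y$ on $\Sigma(p)$. By Moreau's decomposition, $\Gamma=\Sigma(\Pi)$. Let $\Delta$ be the closure of $\Gamma-\Gamma$, and define

$$\mathcal R=\mathcal R(K):=\{M\in\Re^{n\times n}:\ (u,Mu)\in\Delta\ \Rightarrow\ u=0\}.$$

**Lemma 1.**

(i) *If $(u,v)\in\Delta$, then $u^Tv\le0$. If also $u\gg0$, then $v\le0$.*

(ii) *$\mathcal R$ is open and contains every matrix with positive definite symmetric part. Every $M\in\mathcal R(K)$ is invertible, and $M^{-1}\in\mathcal R(K^*)$.*

(iii) *If $\Sigma(p)-\Sigma(p)\subset\Delta$ and $M\in\mathcal R$, then $N_M^p$ is a bi-Lipschitz bijection of $\Re^n$.*

(iv) *The origin is a strongly regular solution for $f(x)=Mx$ if and only if $M\in\mathcal R$.*

*Proof.* For two points of $\Gamma$ we have $(x-x')^T(y-y')\le0$. If $x\gg x'$, then $x\in\operatorname{int}K$, so $y=0\le y'$. Taking limits gives (i).

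Since $\Delta$ is a closed cone, $M\in\mathcal R$ if and only if there is $c>0$ with

$$\|v-Mu\|\ge c\|(u,v)\|\quad\text{for all }(u,v)\in\Delta.\tag{4}$$

Together with (i) and $\Re^n\times\{0\}\subset\Delta$, this gives (ii).

In (iii), $p$ is nonexpansive by (i), so $N_M^p$ is bi-Lipschitz by (4). Its range is closed, and is open by invariance of domain.

Finally, strong regularity at the origin gives (4) by scaling. The converse is (iii) with $p=\Pi$. □

The next lemma shows that $\mathcal R$ is large enough to detect the order.

**Lemma 2.** *Suppose that no $M\in\mathcal R$ satisfies $Mu=v$. Then*

$$u^Tv\le0,\qquad u\gg0\Rightarrow v\le0,\qquad v\gg0\Rightarrow u\le0.$$

*Proof.* If $u^Tv>0$, then some positive definite matrix maps $u$ to $v$. This proves the first assertion, and all three if $n=1$.

Let $n\ge2$, $u\gg0$ and $v\notin-K^*$. Choose $w\in\operatorname{int}K$, not parallel to $u$, with $w^Tv>0$. Then choose $\xi\in\operatorname{int}K^*$ with $\xi^Tu=w^Tv$. Extend $u,w$ to a basis $u,w,b_3,\dots,b_n$, and define $M$ by

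$$Mu=v,\qquad M^Tw=\xi,\qquad u^TMw=-\beta,\qquad b_i^TMb_i=\gamma,$$

with all remaining entries in this basis equal to zero. The only entry prescribed twice is $w^TMu$, and its two values agree.

Let $C$ be the compact set of unit vectors outside $\pm\operatorname{int}K$. If $d=su+tw\in C$, then $st<0$. Hence, for large $\beta$, we have $d^TMd>0$ on $C\cap\operatorname{span}\{u,w\}$. Fix such a $\beta$. The term of $d^TMd$ containing $\gamma$ is positive off this plane, so by compactness $d^TMd>0$ on all of $C$ for large $\gamma$.

Now suppose that $(d,Md)\in\Delta$ and $d\ne0$. By Lemma 1(i), $d^TMd\le0$, so $d\in\pm\operatorname{int}K$. As $\Delta=-\Delta$, we may assume $d\gg0$. Then $Md\le0$ by Lemma 1(i), which contradicts $w^TMd=\xi^Td>0$. Thus $M\in\mathcal R$, contrary to the hypothesis.

The third assertion follows by applying this construction to $K^*$ and inverting the matrix. □

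**Lemma 3.** *If $K$ is symmetric, then $\Gamma_\mu-\Gamma_\mu\subset\Gamma-\Gamma$ in standard coordinates.*

*Proof.* Let $Q(\cdot)$ be the quadratic representation, and let $(x,y),(x',y')\in\Gamma_\mu$. Take the scaling point $w\in\operatorname{int}K$ with $Q(w)y'=x$; see [7, 14]. Inverting this relation gives $Q(w)y=x'$. With $A=Q(w^{1/2})$ and $d=A^{-1}(x-x')$, it follows that $y-y'=-A^{-1}d$. Put $d_\pm=\Pi(\pm d)$. Since $A$ is a self-adjoint automorphism of $K$, the points $(Ad_+,A^{-1}d_-)$ and $(Ad_-,A^{-1}d_+)$ lie in $\Gamma$. Their difference is $(x-x',y-y')$. □

We will also use the following facts.

**Lemma 4.** *Let $K$ be irreducible and $n\ge2$.*

(i) *If every extreme vector of $K$ is an eigenvector of a matrix $P$, then $P$ is a multiple of $I$. In particular, this is so if $0\le Pk\le k$ for all $k\in K$.*

(ii) ([15]; see also [13]) *Every bijection $T:K\to K$ with $x\le x'\Leftrightarrow Tx\le Tx'$ is linear.*

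(iii) ([25]) *If there is a bijection $T:\operatorname{int}K\to\operatorname{int}K$ with $x\le x'\Leftrightarrow Tx\ge Tx'$, then $K$ is symmetric.*

Part (i) holds because $K$ is then the direct sum of its intersections with the eigenspaces of $P$. The hypothesis in [15] is that each extreme ray lies in the span of the other extreme rays, which follows from irreducibility.

## 3. A rigidity result

A separation argument shows that $\operatorname{int}K$ meets $\operatorname{int}K^*$. Fix a unit vector $e$ and $\sigma>0$ such that the ball of radius $2\sigma$ about $e$ lies in $K\cap K^*$. Then $e^Tk\ge2\sigma\|k\|$ for all $k\in K\cup K^*$.

Up to the end of Proposition 1 we make the following assumption. No differentiability is required.

**Assumption 1.** *$K$ is irreducible, $n\ge2$, and $p:\Re^n\to\Re^n$ satisfies:*

(i) *$N_M^p$ is injective for every $M\in\mathcal R$;*

(ii) $\limsup_{\|z\|\to\infty}\|p(z)-\Pi(z)\|/\|z\|<\sigma$.

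Write $\Sigma=\Sigma(p)$. By Lemma 2, any two points $(x,y),(x',y')$ of $\Sigma$ satisfy

$$(x-x')^T(y-y')\le0,\tag{5}$$

$$x\gg x'\Rightarrow y\le y',\qquad y\gg y'\Rightarrow x\le x'.\tag{6}$$

By Minty's theorem, $\{(x,-y):(x,y)\in\Sigma\}$ is maximal monotone. Let $D$ and $E$ be the projections of $\Sigma$ on the $x$-space and the $y$-space. By [21, Chapter 12], $\Sigma$ is closed, its fibres over points of $D$ and $E$ are convex, $\operatorname{cl}D$ is convex, and $\operatorname{int}\operatorname{cl}D\subset D$. The same holds for $E$.

Assumption 1 is unchanged when $(x,K)$ and $(y,K^*)$ are interchanged. Each statement below therefore has a counterpart, which we use without separate proof.

**Lemma 5.** *We have $D+K=D$ and $E+K^*=E$. The fibre of $\Sigma$ over $x\in D$ has a least element $g(x)$, and the fibre over $y\in E$ has a least element $h(y)$. The mappings $g$ and $h$ reverse the order, $g(x+\varepsilon e)\to g(x)$ as $\varepsilon\downarrow0$, and*

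$$g(x)\le y\iff h(y)\le x\qquad(x\in D,\ y\in E).\tag{7}$$

*Proof.* Let $(x,y)\in\Sigma$ and $x'\ge x$. By maximal monotonicity, for each $s>0$ there is $(x_s,y_s)\in\Sigma$ with

$$v_s:=x_s-x'=s(y_s-y).$$

From (5), $\|v_s\|^2\le-v_s^T(x'-x)$, so the points $x_s$ are bounded. By Assumption 1(ii), there is $t$ with $p(te)\gg x_s$ for all $s$. By (6), the $y_s$ then have a common lower bound. Hence every limit point $v$ of $v_s$ as $s\downarrow0$ lies in $K^*$, and $\|v\|^2\le-v^T(x'-x)\le0$. This shows that $D+K\subset\operatorname{cl}D$, and so $D+\operatorname{int}K\subset D$.

Next choose $(x'+\varepsilon e,y_\varepsilon)\in\Sigma$ for each $\varepsilon>0$. By (6), $y_\varepsilon\le y$ and $y_\varepsilon$ increases as $\varepsilon\downarrow0$. Its limit lies in the fibre over $x'$, so $x'\in D$. For $x'=x$, the limit is below every element of that fibre. This gives $g(x)$ and the stated continuity.

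If $g(x)\le y$, then $h(y+\varepsilon e)\le x$ by (6), and so $h(y)\le x$. With its counterpart this proves (7). Finally, $x\le x'$ gives $h(g(x))\le x'$, i.e., $g(x')\le g(x)$. □

We next show that, unless $\Sigma$ is a translate of $\Gamma$, the mapping $g$ decreases strictly. For $x\in\operatorname{int}D$, consider the smallest face of $K^*$ containing

$$g(x-\varepsilon e)-g(x+\varepsilon e).$$

These faces decrease as $\varepsilon\downarrow0$, so for small $\varepsilon$ they equal a fixed face $G_x$. For one such $\varepsilon$, put

$$U_x:=\{u:\ x-\varepsilon e\ll u\ll x+\varepsilon e\}.$$

For $u\in U_x$ we have $g(x+\varepsilon e)\le g(u)\le g(x-\varepsilon e)$. Therefore the differences of the values of $g$ on $U_x$ lie in $\operatorname{span}G_x$, and $G_u\subset G_x$. By minimizing $\dim G_x$, we see that every nonempty open subset of $\operatorname{int}D$ contains a nonempty open set on which $G_x$ is constant.

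**Lemma 6.**

(i) *Let $\bar x\in\operatorname{int}D$, $u\in U_{\bar x}$, $x\in D$ and $x-u\perp G_{\bar x}$. If $g(x+\varepsilon e)-g(u)\in\operatorname{span}G_{\bar x}$ for all small $\varepsilon>0$, then $g(x)\le g(u)$.*

(ii) *Let $(x',y')\in\Sigma$, $y\in E$ and $y'\ge y$. Then $\nu^Tx'\le\nu^Th(y)$ for every $\nu$ in the smallest face of $K^*$ containing $y'-y$.*

*Proof.* (i) Fix a small $\varepsilon>0$ and $k\in K$. For small $t>0$, the point $u'=u+\varepsilon e-tk$ lies in $U_{\bar x}$ and $u'\ge u$. Apply (5) to $(u',g(u'))$ and $(x+\varepsilon e,g(x+\varepsilon e))$. The term containing $u-x$ vanishes, and we get

$$k^Tg(x+\varepsilon e)\le k^Tg(u')\le k^Tg(u).$$

Hence $g(x+\varepsilon e)\le g(u)$. Now let $\varepsilon\downarrow0$.

(ii) For small $t>0$ we have $y'-t\nu\ge y$. By (5) and Lemma 5,

$$\nu^Tx'\le\nu^Th(y'-t\nu)\le\nu^Th(y).\qquad\square$$

**Lemma 7.** *If $G_x=G$ for all $x$ in a nonempty open set, then $G=\{0\}$ or $G=K^*$.*

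*Proof.* Take $U=U_{\bar x}$ inside this set, and let $\varphi=h\circ g$. Then $\varphi$ preserves the order and $\varphi(x)\le x$. By Lemma 6(i), $g(x)=g(u)$ whenever $x,u\in U$ and $x-u\perp G$. So $\varphi$ is constant along $G^\perp$ in $U$.

For $x\in U$ and small $\varepsilon>0$, the smallest face containing $g(x-\varepsilon e)-g(x)$ is $G$, because it contains $G_{x-\varepsilon e/2}$. Lemma 6(ii) gives $\nu^T(x-\varepsilon e)\le\nu^T\varphi(x)$ for all $\nu\in G$. Since $x-\varphi(x)\in K$, we conclude that

$$x-\varphi(x)\in G^\perp.\tag{8}$$

Let $k\in K$ and $x,x+k\in U$. For small $\varepsilon>0$,

$$g(x+k+\varepsilon e)\le g(\varphi(x)+k+\varepsilon e)\le g(\varphi(x))\le g(x).$$

The outer terms differ by an element of the face $G$. Hence all four terms lie in $g(x+k)+\operatorname{span}G$. By (8) and Lemma 6(i), $g(\varphi(x)+k)\le g(x+k)$. Using (7), we obtain

$$0\le\varphi(x+k)-\varphi(x)\le k.$$

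As $K$ is proper, it follows that $\varphi$ is locally Lipschitz on $U$. At a point of differentiability, its Jacobian $P$ satisfies $0\le Pk\le k$ on $K$. So $P=\lambda I$ by Lemma 4(i). Moreover, $P$ vanishes on $G^\perp$, and the range of $I-P$ lies in $G^\perp$ by (8). If $G^\perp\ne\{0\}$, then $\lambda=0$, and hence $G^\perp=\Re^n$. □

**Lemma 8.** *If $g\equiv y$ on a nonempty open set, then $y$ is the least element of $E$.*

*Proof.* The fibre $X=\{x:(x,y)\in\Sigma\}$ is closed and convex, has nonempty interior, and has the least element $a=h(y)$. If $X=a+K$, the assertion follows from (6). Suppose otherwise. We will split off a one-dimensional summand of $K^*$.

The boundary of $X$ meets $a+\operatorname{int}K$. Smooth boundary points of a convex set with interior are dense in its boundary. So there is a boundary point $u\gg a$ at which $X$ has a unique outer unit normal $w$. If $a\le x\ll u$, then $y\le g(x)\le g(a)\le y$ by (6) and Lemma 5. Thus $g(x)=y$ for such $x$, and $[a,u]\subset X$ by taking closures.

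It follows that $G_u$ is the smallest face containing $y-g(u+\varepsilon e)$, for all small $\varepsilon>0$. It is nonzero because $u\notin\operatorname{int}X$. For $\nu\in G_u$ and $x\in X$, Lemma 6(ii) gives $\nu^Tx\le\nu^T(u+\varepsilon e)$. So every $\nu\in G_u$ is an outer normal of $X$ at $u$, and

$$G_u=\Re_+w.$$

In particular, $y-tw\in E$ for small $t>0$. As $t\downarrow0$, $h(y-tw)$ decreases to a point $b\in X$. By (5), $w^Tb\ge w^Tu$. Hence $b$ lies in the supporting hyperplane $S=\{x:w^Tx=w^Tu\}$, and $w^T(b-a)>0$.

We claim that

$$b\le x\quad\text{for every }x\in S\text{ that lies in }[a,u]\text{ or is sufficiently near }u.\tag{9}$$

For such $x$ and small $\varepsilon>0$, we have $g(x+\varepsilon e)\in y-\Re_+w$. Near $u$ this follows from $G_u=\Re_+w$. On $[a,u]$ it follows from $g(u+\varepsilon e)\le g(x+\varepsilon e)\le y$. Since $x+\varepsilon e\notin X$, we get $g(x+\varepsilon e)=y-tw$ with $t>0$. Then $b\le h(y-tw)\le x+\varepsilon e$, which proves (9).

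Next, $b-a$ is an extreme vector of $K$. Otherwise there are arbitrarily small $d\ne0$ with $w^Td=0$ and $b\pm d\ge a$. Applying (9) to $u\mp d$ gives $b\pm d\le u$. Applying (9) to $b\pm d$ then gives $\pm d\ge0$, which is impossible. So $[a,b]$ is a line segment.

Put $r=(b-a)/w^T(b-a)$. For $\nu\in K^*$, let $d=\nu-(\nu^Tr)w$, so that $d^Tr=0$. For small $t>0$, the point $x_t=h(y+td)$ is defined and satisfies

$$h(y+e)\le x_t\le h\big(y-t(1+\nu^Tr)w\big).$$

As $t\downarrow0$, it has a limit point $\tilde x\in X$ with $a\le\tilde x\le b$. Thus $d^T\tilde x=d^Ta$. By (5), $d^Tx_t\le d^Tx$ for every $x\in X$. Consequently $d^T(x-a)\ge0$ on $[a,u]$, and so $d\in K^*$.

We have shown that $0\le(\nu^Tr)w\le\nu$ for all $\nu\in K^*$. The matrix $wr^T$ has rank one and $K^*$ is irreducible. This contradicts Lemma 4(i). □

**Proposition 1.** *Under Assumption 1, either $\Sigma$ is a translate of $\Gamma$, or $K$ is symmetric and, in standard coordinates, $\Sigma$ is a translate of $\Gamma_\mu$ for some $\mu>0$.*

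*Proof.* We divide the proof into four steps.

*Step 1. The degenerate case.* Suppose that the open set $O=\{x\in\operatorname{int}D:G_x\ne K^*\}$ is nonempty. By Lemmas 7 and 8, $E$ has a least element $b$, and $g=b$ on a dense subset of $O$. Since $g$ reverses the order, $g=b$ on all of $O$. Let $a=h(b)$. By (7), $g(x)=b$ if and only if $x\ge a$. Hence $O=a+\operatorname{int}K$.

Let $x\in\operatorname{int}D$ be a boundary point of $O$. Then $x\ge a$ and $G_x=K^*$, so $g(x-\varepsilon e)\gg b$ for small $\varepsilon>0$. By (6), $x-\varepsilon e\le a$, and therefore $x=a$. Since $(\operatorname{int}D)\setminus\{a\}$ is connected, it equals $O$. Thus $D\subset a+K$ and $E\subset b+K^*$. Applying (5) with the point $(a,b)$, we get $\Sigma\subset(a,b)+\Gamma$. Both sets contain exactly one point for each value of $x-y$, so they are equal.

*Step 2. An order-reversing bijection.* From now on, assume that $\Sigma$ is not a translate of $\Gamma$. By Step 1 and its counterpart, $g$ and $h$ reverse the relation $\ll$. In particular, $g$ maps $\operatorname{int}D$ into $\operatorname{int}E$. For $x\in\operatorname{int}D$ we have $g(x-\varepsilon e)\gg g(x)$, so (6) gives

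$$x-\varepsilon e\le h(g(x))\le x.$$

Hence $h(g(x))=x$. With the counterpart of this identity, $g:\operatorname{int}D\to\operatorname{int}E$ is a bijection with inverse $h$.

*Step 3. The sets $\operatorname{int}D$ and $\operatorname{int}E$ are translated cones.* Fix $x_0\in D$, and suppose that the decreasing family $g(x_0+te)$, $t\ge0$, is unbounded. Then the recession cone of $\operatorname{cl}E$ contains $-\nu$ for some nonzero $\nu\in K^*$. It also contains $K^*$, so we may take $\nu$ extreme. Thus

$$Tx:=h(g(x)-\nu)$$

is a bijection of $\operatorname{int}D$ that preserves the order in both directions. It maps each $x+K$ onto $Tx+K$, and any two of the sets $x+K$ overlap in an open set. By Lemma 4(ii), $Tx=Ax+k$ with $AK=K$.

Since $T^{-1}x\le x$ on $\operatorname{int}D$, we have $0\le A^{-1}u\le u$ for all $u\in K$. So $A$ is a multiple of $I$. The interval $[x,Tx]$ is totally ordered because $[g(x)-\nu,g(x)]$ is. Hence $Tx-x$ lies on the boundary of $K$ for all $x\in\operatorname{int}D$, which forces $A=I$ and $k\in K$. Therefore

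$$(x+jk,\ g(x)-j\nu)\in\Sigma\quad\text{for all integers }j.$$

Both components of a point of $\Gamma$ have nonnegative inner product with $e$. Letting $j\to-\infty$ and $j\to+\infty$ in Assumption 1(ii), we find that

$$e^Tk<\sigma\|k+\nu\|,\qquad e^T\nu<\sigma\|k+\nu\|.$$

This contradicts $e^T(k+\nu)\ge2\sigma(\|k\|+\|\nu\|)$.

So $g(x_0+te)$ converges to a point $b$, which is a lower bound of $E$ by (6). Hence $\operatorname{int}E=b+\operatorname{int}K^*$. Similarly, $\operatorname{int}D=a+\operatorname{int}K$. After a translation, $a=b=0$.

*Step 4. Identification of $K$ and $g$.* The mapping $g$ takes $e+\operatorname{int}K$ onto $\{y:0\ll y\ll g(e)\}$, and this set is invariant under $y\mapsto g(e)-y$. So the composition

$$u\mapsto h\big(g(e)-g(e+u)\big)-e,$$

modelled on Hua's identity, is a bijection of $\operatorname{int}K$ that reverses the order in both directions. By Lemma 4(iii), $K$ is symmetric.

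Pass to standard coordinates. Jordan inversion reverses the order, so $x\mapsto g(x^{-1})$ is a bijection of $\operatorname{int}K$ that preserves the order in both directions. As in Step 3, it is affine, and hence linear. Thus $g(x)=Lx^{-1}$ and $g'(x)=-LQ(x)^{-1}$ for some matrix $L$.

By (5), $(Q(x)u)^TLu\ge0$ for all $u$ and all $x\in\operatorname{int}K$, and by continuity for all $x\in K$. For a primitive idempotent $c$ we have $Q(c)u=(c^Tu)c$. Hence

$$(c^Tu)(c^TLu)\ge0\quad\text{for all }u,$$

so $L^Tc$ is a multiple of $c$. The primitive idempotents generate the extreme rays of $K$. By Lemma 4(i), $L=\mu^2I$ with $\mu>0$, and so $\Gamma_\mu\subset\Sigma$. Finally, $\Gamma_\mu$ contains a point for every value of $x-y$, while $\Sigma$ contains at most one by (5). Hence $\Sigma=\Gamma_\mu$. □

We now return to an arbitrary proper cone. Call a set $\Sigma\subset\Re^{2n}$ *admissible* if

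(a) for all $M\in\mathcal R$ and $q\in\Re^n$, exactly one point of $\Sigma$ satisfies $y=Mx+q$;

(b) $\operatorname{dist}((x,y),\Gamma)=o(\|(x,y)\|)$ as $(x,y)\to\infty$ in $\Sigma$.

**Theorem 1.** *Let $K=K_1\times\cdots\times K_m$ be a proper cone in standard coordinates. A set $\Sigma$ is admissible if and only if $\Sigma=\Sigma_1\times\cdots\times\Sigma_m$, where for each $i$ one of the following holds.*

(i) *$K_i=\Re_+$ and $\Sigma_i=\Sigma(p_i)$, where $p_i(t)$ and $t-p_i(t)$ are nondecreasing and $p_i(t)-\max\{t,0\}=o(|t|)$ as $|t|\to\infty$.*

(ii) *$\Sigma_i$ is a translate of $\Gamma(K_i)$.*

(iii) *$K_i$ is symmetric and $\Sigma_i$ is a translate of $\Gamma_{\mu_i}(K_i)$ for some $\mu_i>0$.*

*Proof.* Let $\Sigma$ be admissible, and let $\Sigma_i$ be its projection on the $i$th pair of blocks. Since $\Delta$ is a product, every block triangular matrix with diagonal blocks in the sets $\mathcal R(K_j)$ belongs to $\mathcal R$.

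Suppose that $(u,v)\in\Sigma-\Sigma$ satisfies $u_i\ne0$ and $v_i=M_iu_i$, where $M_i\in\mathcal R(K_i)$. Give $M$ the $i$th diagonal block $M_i$ and identities in the other diagonal blocks. For $j\ne i$, choose the $(j,i)$ block so that it maps $u_i$ to $v_j-u_j$, and let all other blocks be zero. Then $M\in\mathcal R$ and $Mu=v$, contradicting (a). So $\Sigma_i$ has the uniqueness property in (a). Block diagonal matrices show that it also has the existence property.

Taking $M=I$, we see that $\Sigma_i=\Sigma(p_i)$ for some $p_i$ and that $\Sigma=\prod_i\Sigma_i$. By Lemma 2, each $\Sigma_i$ satisfies (5), so $p_i$ is nonexpansive. The function $x-\Pi(x-y)$ is Lipschitz and vanishes on $\Gamma$. Hence (b) says that $p_i(z)-\Pi_{K_i}(z)=o(\|z\|)$. This gives (i) in dimension one. In higher dimensions, Proposition 1 applies.

Conversely, a product of the stated form satisfies (b). It also satisfies $\Sigma-\Sigma\subset\Delta$, by Lemma 3 and the fact that $\Delta=\{(u,v):uv\le0\}$ for $\Re_+$. So (a) follows from Lemma 1(iii). □

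## 4. Existence of regular smoothing functions

Condition (N) is local, and its neighbourhood depends on $f$. So the zero set of a regular $\Phi(\mu,\cdot)$ need not be admissible for any fixed $\mu$. We overcome this by a compactness argument of the kind used in regularity theory: we rescale at the last scale at which the smoothed set still resembles $\Gamma$. Let $B$ be the closed unit ball.

**Proposition 2.** *Suppose that $K$ is irreducible and not symmetric. Then there are $\varepsilon>0$ and a finite set $\mathcal M\subset\mathcal R$ with the following property. If $p$ is continuously differentiable and $\|p-\Pi\|\le\varepsilon$ on $B$, then $(M-I)p'(z)+I$ is singular for some $M\in\mathcal M$ and $z\in B$.*

*Proof.* Suppose not, and enumerate the rational matrices in $\mathcal R$. Then there are continuously differentiable $p_k$, converging to $\Pi$ uniformly on $B$, such that $(M-I)p_k'(z)+I$ is nonsingular on $B$ for the first $k$ of these matrices.

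*Step 1. Injectivity.* We claim that, for each compact $\mathcal C\subset\mathcal R$ and all large $k$,

$$N_M^{p_k}\text{ is injective on }\tfrac12B\text{ for every }M\in\mathcal C.\tag{10}$$

It suffices to consider a box $\mathcal C\subset\mathcal R$ with rational vertices. The homeomorphisms $N_M^\Pi$, $M\in\mathcal C$, are uniformly bi-Lipschitz and have a common degree $s\in\{1,-1\}$. So, for large $k$,

$$\deg\big(N_M^{p_k},\operatorname{int}B,N_M^{p_k}(z)\big)=s\qquad(M\in\mathcal C,\ z\in\tfrac12B).$$

At a vertex $M$ of the box, $\det((M-I)p_k'+I)$ does not vanish on $B$, so it has sign $s$. This determinant is affine in each entry of $M$. Hence it has sign $s$ throughout $\mathcal C$. Every preimage therefore contributes $s$ to the degree, and (10) follows.

As a consequence, $p_k$ is $2$-Lipschitz on $\frac12B$ for large $k$. Indeed, let $w=z-z'$ and $u=p_k(z)-p_k(z')$, and suppose that $\|u\|>2\|w\|$. Then $M=I-wu^T/\|u\|^2$ satisfies $\|M-I\|\le\frac12$ and $(M-I)u+w=0$, contrary to (10).

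*Step 2. Choice of a scale.* Fix $0<\delta<\sigma/40$ so small that no linear mapping is within $\delta$ of $\Pi$ on $B$. Put $r_i=2^{-i-2}$ and

$$p_{k,\zeta,r}(z):=\frac{p_k(\zeta+rz)-p_k(\zeta)}{r}.$$

Call $z_0=0,z_1,z_2,\dots$ a *chain* for $p_k$ if

$$\|z_{i+1}-z_i\|\le2\delta r_i\qquad\text{and}\qquad\|p_{k,z_i,r_i}-\Pi\|\le\delta\ \text{ on }B$$

for all indices that occur. A chain cannot be infinite, because the Jacobian of $p_k$ at its limit would be within $\delta$ of $\Pi$ on $B$. On the other hand, there are chains $0,\dots,0$ whose lengths tend to infinity with $k$. Extend each of them until no further extension is possible. Let $i=i_k$ be its last index, and put $\hat p_k=p_{k,z_i,r_i}$. Along a subsequence, $\hat p_k$ converges locally uniformly to some $p:\Re^n\to\Re^n$ with $p(0)=0$.

*Step 3. The limit satisfies Assumption 1.* Suppose that $N_M^p(z)=N_M^p(z')$ with $M\in\mathcal R$ and $z\ne z'$. Then $u=p(z)-p(z')\ne0$. Put $u_k=\hat p_k(z)-\hat p_k(z')$ and

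$$M_k=M+(M-I)(u-u_k)u_k^T/\|u_k\|^2.$$

Then $M_k\to M$ and $(M_k-I)u_k+z-z'=0$, contradicting (10). This proves Assumption 1(i).

For $j\le i$, let $R=r_j/r_i$ and $d=(z_j-z_i)/r_i$, so that $\|d\|\le4\delta R$. For $\|z\|\le R/2$, the chain condition at $j$ gives

$$\|\hat p_k(z)-\hat p_k(d)-\Pi(z-d)\|\le\delta R.$$

Using this at $z$ and at $0$, we obtain

$$\|\hat p_k(z)-\Pi(z)\|\le2\delta R+2\|d\|\le10\delta R.$$

If $\|z\|\ge1$ and $k$ is large, we can choose $j$ with $2\|z\|\le R<4\|z\|$. Hence $\|p(z)-\Pi(z)\|\le40\delta\|z\|$, and Assumption 1(ii) holds.

*Step 4. The chain can be extended.* By Proposition 1, there is $\zeta$ such that

$$p(z)=\Pi(z-\zeta)-\Pi(-\zeta).$$

Let $a=\Pi(-\zeta)\in K$ and $b=a+\zeta\in K^*$. Recall that $\|p-\Pi\|\le\delta$ on $B$.

The point $\Pi(e-\zeta)=a+p(e)$ lies in $\operatorname{int}K$, so it equals $e-\zeta$. Thus $p(e)-e=-b$ and $\|b\|\le\delta$. Likewise, $\Pi(-e-\zeta)+e+\zeta=b+e+p(-e)$ lies in $\operatorname{int}K^*$, so $\Pi(-e-\zeta)=0$. Thus $p(-e)=-a$ and $\|a\|\le\delta$.

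Therefore $\|\zeta\|\le2\delta$. Since $p(\zeta+z)-p(\zeta)=\Pi(z)$, the point $z_{i+1}=z_i+r_i\zeta$ extends the chain for large $k$. This contradiction completes the proof. □

**Theorem 2.** *A proper cone $K$ has a regular smoothing function if and only if it is symmetric. More precisely:*

(i) *If $K$ is not symmetric, there is a finite set $\mathcal M\subset\mathcal R$, depending only on $K$, with the following property. For every smoothing function there is $M\in\mathcal M$ such that* (N) *fails at the strongly regular solution $(0,0)$ of* (1) *with $f(x)=Mx$.*

(ii) *If $K$ is symmetric, then the CHKS function* (3) *is regular.*

*Proof.* We work in standard coordinates.

(i) We may assume that $K_1$ is not symmetric. Let $\mathcal M$ consist of $I$ and the matrices $\operatorname{diag}(M_1,I)$, where $M_1$ runs through the finite set given by Proposition 2 for $K_1$. Suppose that a smoothing function $\Phi$ satisfies (N) at the origin for every $M\in\mathcal M$.

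First take $M=I$. By path lifting [12], $F_\mu$ has a continuously differentiable, $c_0$-Lipschitz right inverse on the open ball of radius $\varepsilon/c_0$ about $F_\mu(0)$, which takes $F_\mu(0)$ to $0$. Also, $F_\mu(0)\to0$ as $\mu\downarrow0$. Evaluating this inverse at $(0,-z)$ gives, for small $\rho$ and $\mu$, a continuously differentiable $p_\mu$ on $\rho B$ with

$$\Phi(\mu,p_\mu(z),p_\mu(z)-z)=0,\qquad\|(p_\mu(z),p_\mu(z)-z)\|\le c_0(\rho+\|F_\mu(0)\|).$$

Fix $\rho$ so small that, for small $\mu$, these points lie in the neighbourhoods given by (N) for all $M\in\mathcal M$. Their limit points as $\mu\downarrow0$ lie in $\Gamma$. So $p_\mu\to\Pi$ uniformly on $\rho B$.

Let $P=p_\mu'(z)$ and $M\in\mathcal M$. If $((M-I)P+I)w=0$, then $(Pw,Pw-w)$ is in the kernel of the matrix $F_\mu'$ for $f(x)=Mx$. Hence $w=0$, and $(M-I)P+I$ is nonsingular. For $M=\operatorname{diag}(M_1,I)$ this matrix is block triangular, so its first diagonal block is nonsingular. For small $\mu$, the first block of $z_1\mapsto\rho^{-1}p_\mu(\rho z_1,0)$ now contradicts Proposition 2.

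(ii) Write (3) as $2(x-\pi_\mu(x-y))$, where $\pi_\mu(z)=\frac12\big(z+(z^2+4\mu^2\mathbf 1)^{1/2}\big)$. Then $\Gamma_\mu=\Sigma(\pi_\mu)$. We use the following formulas from [23]. If $z$ has eigenvalues $\lambda_i$, then $\pi_\mu'(z)$ multiplies the $(i,j)$ Peirce space of a Jordan frame of $z$ by

$$\theta_\mu(\lambda_i,\lambda_j)=\frac12+\frac{\lambda_i+\lambda_j}{2\big(\sqrt{\lambda_i^2+4\mu^2}+\sqrt{\lambda_j^2+4\mu^2}\big)}.$$

The directional derivative $\Pi'(z;\cdot)$ multiplies this space by $\theta_0(\lambda_i,\lambda_j)$ if $(\lambda_i,\lambda_j)\ne(0,0)$. On the subalgebra belonging to the zero eigenvalues, it acts as the projector onto the cone of that subalgebra.

Let $(x^*,y^*)$ be strongly regular, and put $M=f'(x^*)$ and $z^*=x^*-y^*$. There is $c>0$ such that

$$\|N_M^\Pi(z)-N_M^\Pi(z')\|\ge c\|z-z'\|\quad\text{for }z,z'\text{ near }z^*.\tag{11}$$

If (N) fails, there are $\mu_k\downarrow0$, $z_k\to z^*$ and unit vectors $w_k$ such that

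$$(M-I)P_kw_k+w_k\to0,\qquad\text{where }P_k=\pi_{\mu_k}'(z_k).\tag{12}$$

Let $\bar z_k$ have the Jordan frame of $z_k$ and the ordered eigenvalues of $z^*$. Then $\bar z_k\to z^*$. Let $V_k$ be the subalgebra belonging to the zero eigenvalues of $\bar z_k$, and write $w_k=w_k^0+w_k^1$ with $w_k^0\in V_k$ and $w_k^1\perp V_k$. By the continuity of $\theta$,

$$P_kw_k^1-\Pi'(\bar z_k;w_k^1)\to0.$$

On $V_k$, the operator $P_k$ is a Jacobian of the mapping $\pi_{\mu_k}$ of that subalgebra. Applying Lemma 3 to difference quotients in $V_k$, we find $u_k,u_k'\in V_k$ with

$$u_k-u_k'=w_k^0,\qquad\Pi'(\bar z_k;u_k)-\Pi'(\bar z_k;u_k')-P_kw_k^0\to0.$$

Now apply (11) to $\bar z_k+t(w_k^1+u_k)$ and $\bar z_k+tu_k'$, divide by $t$, and let $t\downarrow0$. This gives $\|(M-I)P_kw_k+w_k\|\ge c-o(1)$, contradicting (12). □

*Remark 1.* (i) The proof of Theorem 2(i) uses $\Phi$ only near the origin. So, for variational inequalities over a full-dimensional polytope, the same obstruction occurs at every vertex that is not simple.

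(ii) Auxiliary variables do not help. Let $\Phi(\mu,x,y,\lambda)$ have $n+l$ components, where $\lambda\in\Re^l$, with the same continuity and differentiability as before. Suppose that $\Phi(0,0,0,\lambda^*)=0$ and that $\Phi(0,x,y,\lambda)=0$ implies $(x,y)\in\Gamma$. The proof of Theorem 2(i) then applies to the Jacobian in $(x,y,\lambda)$ near $(0,0,\lambda^*)$. A vector of smoothing parameters, as in [18], is covered by restricting it to a ray.

## 5. Uniqueness of the CHKS smoothing

**Theorem 3.** *Let $K=K_1\times\cdots\times K_m$ be a proper cone in standard coordinates. Let $\Phi$ be a regular smoothing function with $\Phi(t\mu,tx,ty)=t\Phi(\mu,x,y)$ for all $t>0$. Then, for $\mu>0$, the zero set of $\Phi(\mu,\cdot)$ is a product over the factors of $K$. For each $K_i$ of dimension greater than one, the corresponding factor is*

$$(\mu a_i,\mu b_i)+\Gamma_{\kappa_i\mu}(K_i),$$

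*where the vectors $a_i,b_i$ and the number $\kappa_i>0$ do not depend on $\mu$.*

*Proof.* The zero set is $\mu\Sigma$, where $\Sigma$ is the zero set of $\Phi(1,\cdot)$. Let $f(x)=Mx$ with $M\in\mathcal R$. By homogeneity, $F_1'(x,y)=F_t'(tx,ty)$. So (N) bounds $F_1'(x,y)^{-1}$ on the whole space, and $F_1$ is a diffeomorphism by Hadamard's theorem [16]. This gives property (a).

If $(x,y)\in\Sigma$ and $t=\|(x,y)\|>0$, then $\Phi(1/t,x/t,y/t)=0$. So (b) follows from the continuity of $\Phi$, and Theorem 1 applies.

Taking $M=I$ shows that $\Sigma=\Sigma(p)$ with $p$ continuously differentiable. This excludes case (ii) of Theorem 1. □

*Remark 2.* On the orthant one has the whole Chen-Mangasarian family [1] to choose from. This freedom disappears on second-order cones of dimension at least three and on semidefinite cones of order at least two. For example, let $\Phi(\mu,x,y)=x-\mu\psi((x-y)/\mu)$, where $\psi(t)=\ln(1+\exp t)$ is applied to the eigenvalues. Both projections of its zero set equal $\operatorname{int}K$, but $\psi(t)(\psi(t)-t)$ is not constant. By Theorem 3, this function is not regular on those cones.

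Theorem 1 also applies to central paths. It recovers, up to the normalization of the weights, the self-scaled barriers classified in [10].

**Corollary 1.** *Let $\Psi$ be a differentiable convex function on $\operatorname{int}K$ with $\Psi(tx)=\Psi(x)-\vartheta\ln t$ for some $\vartheta>0$. The equation*

$$Mx+q=-\nabla\Psi(x)$$

*has exactly one solution for all $M\in\mathcal R$ and $q\in\Re^n$ if and only if $K$ is symmetric and, in standard coordinates, $\Psi(x)=\mathrm{const}-\sum_i\kappa_i\ln\det x_i$ with all $\kappa_i>0$.*

*Proof.* The set $\Sigma=\{(x,-\nabla\Psi(x))\}$ lies in $K\times K^*$, and $x^Ty=\vartheta$ on it. So it satisfies (b), and the stated solvability means that it is admissible. Its projection on the $x$-space is $\operatorname{int}K$, and it is invariant under $(x,y)\mapsto(tx,y/t)$. The sets in Theorem 1 with these two properties are exactly the products of sets $\Gamma_{\mu_i}(K_i)$. Finally, $\nabla\ln\det x_i=x_i^{-1}$. □

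The proof of [18, Proposition 2] passes through the nonsingularity of Clarke's generalized Jacobian $\partial H$ [5]. We show that this route is available for no other proper cone.

**Corollary 2.** *Suppose that, for every $M\in\mathcal R$ and $f(x)=Mx$, all matrices in $\partial H(0,0)$ are nonsingular. Then $K$ is generated by an orthonormal basis.*

*Proof.* The hypothesis says that $(M-I)P+I$ is nonsingular for every $P$ in the compact convex set $\partial\Pi(0)$. By homogeneity, this set contains $\partial\Pi(z)$ for all $z$. Put

$$p(z)=\tfrac12\big(\Pi(z+e)+\Pi(z-e)\big).$$

By the mean value theorem [5], $p(z)-p(z')\in\partial\Pi(0)(z-z')$. So every $N_M^p$, $M\in\mathcal R$, is bi-Lipschitz and hence bijective. As $p-\Pi$ is bounded, $\Sigma(p)$ is admissible.

This set lies in $K\times K^*$ and contains $(e,0)$ and $(0,e)$. By Theorem 1, on any factor of dimension greater than one it must therefore equal $\Gamma(K_i)$. But it also contains the interior point $(e/2,e/2)$. Hence all factors are one-dimensional, i.e., $K$ is simplicial.

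Since $\partial\Pi(0)$ contains $0$ and $I$, it contains $\frac12I$. So no $M\in\mathcal R$ has the eigenvalue $-1$, and Lemma 2 gives $K=K^*$. The Gram matrix of the generators of $K$ and its inverse are then both entrywise nonnegative. Being positive definite, this matrix is diagonal. □

*Example 1.* Let $K$ be the cone of $2\times2$ positive semidefinite matrices, and let

$$f(X)=\begin{pmatrix}X_{11}-8X_{22}&4X_{12}\\4X_{12}&X_{22}\end{pmatrix}.$$

Then $\langle X,f(X)\rangle=X_{11}^2+X_{22}^2-8\det X$. If this is nonpositive and $X\ne0$, then $X$ is definite. If $X$ is positive definite, then $f(X)_{22}>0$, so $f(X)\notin-K$. By Lemma 1, the origin is a strongly regular solution.

For each unit vector $v$, the operator $W\mapsto(v^TWv)vv^T$ is a limit of Jacobians of $\Pi$ and belongs to $\partial\Pi(0)$. Averaging over $v$ gives

$$P(W)=\tfrac14W+\tfrac18(\operatorname{tr}W)I.$$

For $W=\operatorname{diag}(8,0)$ we have $P(W)=\operatorname{diag}(3,1)$ and $f(P(W))+W-P(W)=0$. Thus $\partial H(0,0)$ contains a singular element.

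The negative results above use nonmonotone problems, and they concern the Newton matrices on a whole neighbourhood of a solution. They do not conflict with the convergence theory for monotone problems, nor do they assert that a particular sequence of iterates meets a singular matrix. They show that, beyond symmetric cones, a guarantee of (N) requires either a hypothesis stronger than strong regularity or a smoothing function that depends on $f$.
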